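\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumerate,algorithm}
\usepackage[margin=28truemm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_{\rm F}}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\bbF}{\mathbb{F}}
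\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\GapCP}{\mathsf{GapCP}}
\newcommand{\GapCOP}{\mathsf{GapCOP}}

\title{Testing complete positivity is hard\\ at constant relative accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
In this paper, we study the cost of deciding whether an $n\times n$ matrix $\bm{C}$ is completely positive or has Frobenius distance at least $\epsilon\fro{\bm{C}}$ from the completely positive cone.
We prove that for every fixed $\epsilon<1/\sqrt{2}$, this problem has no quasi-polynomial-time algorithm unless all of NP does, even for doubly nonnegative inputs.
Under the same hypothesis, the associated ball-constrained copositive programming problem has no approximation scheme, and completely positive matrices cannot be factorized efficiently with relative error $0.7$, however many columns are allowed.
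For an inverse polylogarithmic $\epsilon$, the problem is NP-hard.
From that accuracy down to about $n^{-1/2}$, we show that its complexity under the exponential time hypothesis is $\exp(\sqrt{n}/\epsilon)$, up to polylogarithmic factors in the exponent, and that the same holds for testing copositivity.
Finally, we show unconditionally that the worst-case relative error of the $r$th level of Parrilo's hierarchy is $\min\{1,\sqrt{n}/r\}$ up to polylogarithmic factors, for $r$ up to nearly $n$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Copositive programming is linear optimization over the cone $\COP^n$ of copositive matrices, whose dual is the cone $\CP^n$ of completely positive matrices.
It captures a wide range of nonconvex problems~\cite{Burer2009}, and the membership problems of both cones are accordingly intractable~\cite{MK1987,DG2014}.
Finding usable tests for complete positivity is nevertheless a long-standing goal~\cite{BDS2015}, so it matters how accurate an efficient test can be.

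Following Badenbroek and de Klerk~\cite{Bd2022}, Nishijima, Poirion, and Takeda~\cite[Section~4.2]{NPT2025} test a matrix $\bm{C}$ with $\fro{\bm{C}}=1$ by solving
\begin{equation}
\text{minimize}\quad \langle\bm{C},\bm{X}\rangle\qquad\text{subject to}\quad \bm{X}\in\COP^n,\quad \fro{\bm{X}}\le 1. \label{prob:ball}
\end{equation}
The optimal value is $-\dist(\bm{C},\CP^n)$.
Their subgradient algorithm reaches tolerance $\epsilon$ in $\epsilon^{-2}$ iterations regardless of $n$, and each iteration can use the polynomial-time approximation scheme of Bomze and de Klerk~\cite{Bd2002}.
This comes close to an approximation scheme for \eqref{prob:ball}.
However, the algorithm measures infeasibility on the standard simplex, and converting this measure into a distance costs a factor of $n$.
Their certificate therefore requires a tolerance below $1/n$, where the approximation scheme takes exponential time.
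This raises the question of whether a better analysis, or another algorithm, can remove the dependence on the dimension.

To our knowledge, existing results leave this question open.
Dickinson and Gijben~\cite{DG2014} proved that weak membership is NP-hard for both cones, but their tolerance is part of the input and shrinks rapidly with $n$.
Building on Jeronimo and Wu~\cite{JW2023}, Bassirian, Fefferman, and Marwaha~\cite{BFM2024} obtained a constant hardness gap for optimizing a form of bounded spectral norm over nonnegative unit vectors.
For copositivity, this gives a relative Frobenius gap of order $n^{-1/2}$.
Vandaele~\cite{Vandaele2026} proved that finding a best symmetric nonnegative approximation of a completely positive matrix is strongly NP-hard when the factor has two columns.
On the algorithmic side, the closely related quantum separability problem was recently shown to be solvable in polynomial time at every constant Frobenius accuracy, for inputs of unit trace~\cite{Malavolta2026,JWX2026}.

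In this paper, we answer the question in the negative.
Our main result, Theorem~\ref{thm:main}, is a quasi-polynomial-time reduction from 3SAT to distinguishing
\begin{equation*}
\bm{C}\in\CP^n\qquad\text{from}\qquad \dist(\bm{C},\CP^n)\ge\epsilon\fro{\bm{C}},
\end{equation*}
for any fixed $\epsilon<1/\sqrt{2}$ and for doubly nonnegative $\bm{C}$.
Geometrically, it is hard to tell a completely positive matrix from one that makes an angle of at least $44^\circ$ with every nonzero completely positive matrix.
Proposition~\ref{prop:consequences} gives the consequences for Problem~\eqref{prob:ball} and for symmetric nonnegative factorization.

We also determine the trade-off between time and accuracy for smaller $\epsilon$.
A regular grid of order $O(\sqrt{n}/\epsilon)$ suffices for accuracy $\epsilon$ (Proposition~\ref{prop:grid}).
Theorem~\ref{thm:eth} shows that, under the exponential time hypothesis (ETH), no algorithm improves the resulting exponent by more than polylogarithmic factors.
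In this sense the algorithm of \cite{NPT2025}, run on this grid, is optimal.
Table~\ref{tab:summary} collects the bounds.

\begin{table}[tbp]
\centering\small
\caption{The complexity of testing complete positivity at relative accuracy $\epsilon$.
Here $\kappa$ is an absolute constant, QP denotes deterministic quasi-polynomial time, and a tilde hides powers of $\log n$.
The time bounds in the last two rows also hold for testing copositivity.}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Accuracy $\epsilon$ & Upper bound & Lower bound\\
\hline
Any constant below $1/\sqrt{2}$ & $2^{\widetilde{O}(\sqrt{n})}$ & Not in QP unless $\mathrm{NP}\subseteq\mathrm{QP}$\\
$(\log n)^{-\kappa}$ & $2^{\widetilde{O}(\sqrt{n})}$ & NP-hard; $2^{\widetilde{\Omega}(\sqrt{n})}$ under ETH\\
$n^{-\theta}(\log n)^{-\kappa}$, $0<\theta\le 1/2$ & $2^{\widetilde{O}(n^{1/2+\theta})}$ & NP-hard; $2^{\widetilde{\Omega}(n^{1/2+\theta})}$ under ETH\\
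\hline
\end{tabular}
\label{tab:summary}
\end{table}

In addition, our construction yields unconditional bounds for the semidefinite hierarchy of Parrilo~\cite{Parrilo2000}.
Recent work separates consecutive levels of this hierarchy~\cite{SZ2026} and finds the optimal convergence rates of sum-of-squares hierarchies in fixed dimension~\cite{TGH+2026}.
Theorem~\ref{thm:parrilo} determines the joint dependence on the level and the dimension when the level is below $n/(\log n)^{O(1)}$.
In that range, Parrilo's hierarchy improves on the worst-case error of the linear hierarchy of de Klerk and Pasechnik~\cite{dP2002} by at most a polylogarithmic factor.

The proof has two new ingredients.
The first is a system of random tags generated by a band matrix.
It spreads one satisfying assignment over many nearly orthogonal nonnegative vectors while keeping local constraints visible, and it raises the gap from $n^{-1/2}$ to $(\log n)^{-O(1)}$.
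The second is an inequality showing that Kronecker squaring nearly doubles a small squared relative distance from $\CP^n$.
The other ingredients are borrowed.
We hide the assignment by a standard secret-sharing construction from zero-knowledge proofs~\cite{BGW1988,DFK+1992,IKOS2007}; Broadbent and Grilo~\cite{BG2022} used such hiding to prove hardness of another convex membership problem.
Routing constraints through a fixed network follows Polishchuk and Spielman~\cite{PS1994}.
Comparing $1$-norms with $2$-norms to force structure on a nonnegative vector follows \cite{JW2023,BFM2024}.
Carrying sum-of-squares lower bounds through a reduction follows \cite{Tulsiani2009,HNW2019}.

The paper proceeds as follows.
Section~\ref{sec:prelim} fixes notation and states the results that we quote.
Section~\ref{sec:reduction} gives the polynomial-time reduction, and Section~\ref{sec:amplify} amplifies its gap to a constant.
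Section~\ref{sec:application} treats copositive programming, the matching algorithm, and approximation hierarchies.
Section~\ref{sec:conclusion} records what remains open.

\section{Preliminaries}\label{sec:prelim}
We write $[n]\coloneqq\{1,\dots,n\}$, and logarithms are to base $2$.
The field with $q$ elements is $\bbF_q$.
The space $\calS^n$ of real symmetric matrices carries the trace inner product and the Frobenius norm, and $\dist$ always refers to this norm.
The all-ones vector and matrix are $\bm{1}$ and $\bm{J}$.
We write $\diag(\bm{A})$ for the diagonal of a matrix and $\Diag(\bm{a})$ for the diagonal matrix formed from a vector.
The symbols $\oplus$ and $\otimes$ denote the direct sum and the Kronecker product.

The cone $\CP^n$ consists of the finite sums of matrices $\bm{a}\bm{a}^\top$ with $\bm{a}\in\bbR_+^n$.
Its dual cone $\COP^n$ consists of the matrices $\bm{X}\in\calS^n$ with $\bm{a}^\top\bm{X}\bm{a}\ge0$ for all $\bm{a}\in\bbR_+^n$.
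We omit the superscript when the order is clear.
Complete positivity is preserved by direct sums, Kronecker products, and passing to principal submatrices.
A matrix is \emph{doubly nonnegative} if it is positive semidefinite and has no negative entry.

If $\calK\subseteq\calS^n$ is a convex cone and $\bm{B}$ is a nonzero element of its dual cone $\calK^*$, the Cauchy--Schwarz inequality gives
\begin{equation}
\dist(\bm{A},\calK)\ge-\langle\bm{A},\bm{B}\rangle/\fro{\bm{B}}\qquad\text{for all $\bm{A}\in\calS^n$}. \label{eq:separate}
\end{equation}
By Moreau's theorem~\cite{Moreau1962}, every $\bm{C}\in\calS^n$ can be written as
\begin{equation}
\bm{C}=\bm{P}-\bm{X},\qquad \bm{P}\in\CP^n,\quad\bm{X}\in\COP^n,\quad\langle\bm{P},\bm{X}\rangle=0, \label{eq:moreau}
\end{equation}
and then $\dist(\bm{C},\CP^n)=\fro{\bm{X}}$.
Together, \eqref{eq:separate} and \eqref{eq:moreau} show that the optimal value of \eqref{prob:ball} is $-\dist(\bm{C},\CP^n)$.

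For $\epsilon=\epsilon(n)>0$, the problem $\GapCP(\epsilon)$ takes a nonzero rational $\bm{C}\in\calS^n$ and asks to distinguish $\bm{C}\in\CP^n$ from $\dist(\bm{C},\CP^n)\ge\epsilon\fro{\bm{C}}$.
The problem $\GapCOP(\epsilon)$ is defined in the same way with $\COP^n$.
The class QP consists of the problems solvable deterministically in time $2^{(\log m)^{O(1)}}$ on inputs of length $m$.
A \emph{3-CNF formula} is a conjunction of clauses with one to three literals each.
ETH implies that satisfiability of 3-CNF formulas with $M$ clauses cannot be decided deterministically in time $2^{o(M)}$~\cite{IPZ2001}.

We quote three results.
The first is the quasi-linear PCP theorem, combined with the standard linear-size reduction to bounded occurrence.

\begin{theorem}[\cite{BS2008,Dinur2007,PY1991}]\label{thm:pcp}
There are an integer $D_0$ and a polynomial-time algorithm that maps a 3-CNF formula with $M_0\ge4$ clauses to a 3-CNF formula with $M$ clauses, where $M_0\le M\le M_0(\log M_0)^{O(1)}$, in which each variable occurs in at most $D_0$ clauses.
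If the input is satisfiable, so is the output.
Otherwise, every assignment violates at least $M/D_0$ clauses of the output.
\end{theorem}

The second is permutation routing on the hypercube through the Bene\v{s} network.

\begin{theorem}[{\cite{Benes1965}; see \cite[Section~3.2]{Leighton1992}}]\label{thm:benes}
Given permutations $\pi$ and $\pi'$ of $\bbF_2^k$, one can compute in time $2^{O(k)}$ permutations $\pi=\pi_0,\pi_1,\dots,\pi_{2k}=\pi'$ such that $\pi_{\ell-1}(v)$ and $\pi_\ell(v)$ have Hamming distance at most $1$ for all $\ell$ and $v$.
\end{theorem}

The third is needed only in Section~\ref{subsec:hierarchy}.
A random formula has the stated properties with high probability, (a) by the Chernoff bound and (b) by the cited works.

\begin{theorem}[\cite{Grigoriev2001,Schoenebeck2008}]\label{thm:sos}
There are $\gamma>0$ and a positive integer $K$ such that for every sufficiently large $N$, some 3-CNF formula with $N$ variables and $KN$ clauses has the following properties.
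\begin{enumerate}[(a)]
\item Each variable occurs in at most $\log N$ clauses, and every assignment violates at least one tenth of the clauses.
\item There is a linear functional $\pE$ on the real polynomial functions of degree at most $\gamma N$ on $\{0,1\}^N$ such that $\pE[1]=1$, $\pE[g^2]\ge0$ whenever $\deg g\le\gamma N/2$, and $\pE[\chi_c]=0$ for every clause $c$.
Here $\chi_c$ is the indicator function of the assignments that violate $c$.
\end{enumerate}
\end{theorem}

\section{A reduction with an inverse polylogarithmic gap}\label{sec:reduction}
In this section, we map a formula to two matrices $\bm{C}$ and $\bm{X}$ whose inner product is substantially negative.
The matrix $\bm{C}$ is completely positive if the formula is satisfiable, and $\bm{X}$ is copositive if the formula is far from satisfiable.
We work in the following setting.

\begin{assumption}\label{asm:formula}
\leavevmode
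\begin{enumerate}[(a)]
\item $\varphi$ is a 3-CNF formula with $M\ge1$ clauses and $N\le3M$ variables.
\item $D$ is a positive integer, and each variable occurs in at most $D$ clauses.
\end{enumerate}
We set $k\coloneqq\lceil\log(40M)\rceil$, so that $k\ge6$ and $40M\le2^k<80M$.
We call $\varphi$ \emph{robustly unsatisfiable} if every assignment violates at least $M/D$ clauses.
\end{assumption}

\subsection{Hiding the assignment}\label{subsec:views}
The matrix $\bm{C}$ will contain the second moments of a random encoding of a satisfying assignment.
We must be able to compute these moments without knowing the assignment.

Let $\bbF_8^*$ be the set of the seven nonzero elements of $\bbF_8$.
We introduce one \emph{check} for each variable and one for each clause.
A check $c$ has a scope of at most three variables, a polynomial $q_c$ over $\bbF_8$ in those variables, and a linear space $U_c$ of vectors indexed by $\bbF_8^*$.
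\begin{itemize}
\item The check of variable $j$ has scope $\{j\}$ and $q_c(\xi)\coloneqq\xi_j$.
The space $U_c$ consists of the evaluations on $\bbF_8^*$ of the univariate polynomials of degree at most $2$.
\item Write a clause as a disjunction of conditions $x_j=b_j$ with $b_j\in\{0,1\}$.
Its check has the variables of the clause as its scope, and $q_c(\xi)$ is the product of the factors $\xi_j-b_j$.
The space $U_c$ consists of the evaluations on $\bbF_8^*$ of the polynomials of degree at most $6$ that vanish at $0$.
\end{itemize}
We use $\bbF_8$-valued \emph{symbols} $y_{j,i}$ and $z_{c,l,i}$, where $j\in[N]$, $i\in\bbF_8^*$, $l\in[3]$, and $c$ is a check.
A \emph{view} is a set of symbols together with a non-empty set of admissible assignments to them, called its \emph{labels}.
Each check $c$ has ten views.
\begin{itemize}
\item For $i\in\bbF_8^*$, the $i$th \emph{row view} consists of $z_{c,1,i}$, $z_{c,2,i}$, $z_{c,3,i}$, and the $y_{j,i}$ with $j$ in the scope.
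Its labels are the solutions of
\begin{equation}
z_{c,1,i}+z_{c,2,i}+z_{c,3,i}=q_c\bigl((y_{j,i})_j\bigr). \label{eq:row}
\end{equation}
\item For $l\in[3]$, the $l$th \emph{column view} consists of the entries of $\bm{z}_{c,l}\coloneqq(z_{c,l,i})_{i}$.
Its labels are the elements of $U_c$.
\end{itemize}
This gives $10(M+N)\le2^k$ views.
We add empty views, each with a single label, until there are exactly $2^k$.
Every view has at most $8^7$ labels and shares a symbol with at most $10D$ other views.
Two labels \emph{conflict} if they give different values to a common symbol.
In particular, distinct labels of the same view conflict.

For $\bm{x}\in\{0,1\}^N$, we define a random labeling $\sigma^{\bm{x}}$ of the views.
Independently for each $j$, let $y_{j,i}\coloneqq x_j+r_ji+r_j'i^2$, where $r_j,r_j'\in\bbF_8$ are independent and uniform.
Independently for each check $c$, draw $\bm{z}_{c,1}$ and $\bm{z}_{c,2}$ independently and uniformly from $U_c$, and define $\bm{z}_{c,3}$ by \eqref{eq:row}.
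Each view receives the values of its symbols, except that the third column view of a clause violated by $\bm{x}$ receives the zero vector.

These values are admissible.
Indeed, let $\bm{t}_c$ be the vector of the right-hand sides of \eqref{eq:row}.
For a variable check, $\bm{t}_c\in U_c$.
For a clause check, $\bm{t}_c$ is the evaluation of a polynomial of degree at most $6$ whose value at $0$ is $q_c(\bm{x})$, so $\bm{t}_c\in U_c$ whenever $\bm{x}$ satisfies the clause.

\begin{lemma}\label{lem:views}
Suppose that Assumption~\ref{asm:formula} holds.
\begin{enumerate}[(a)]
\item For all views $v$ and $v'$, possibly equal, one can compute from $\varphi$ in polynomial time a rational probability distribution $p_{vv'}$ on the non-conflicting pairs of their labels, with $p_{vv'}(a,a')=p_{v'v}(a',a)$, such that the following holds.
If $\bm{x}$ satisfies each clause whose check has $v$ or $v'$ as a view, then $(\sigma^{\bm{x}}_v,\sigma^{\bm{x}}_{v'})$ has distribution $p_{vv'}$.
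\item If $\varphi$ is robustly unsatisfiable, every conflict-free labeling of a subset of the views leaves at least $2^k/(80D^2)$ views unlabeled.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $I\subseteq\bbF_8^*$ be the set of indices of the row views among $v$ and $v'$, so that $\abs{I}\le2$.
We consider only the checks, at most two, to which $v$ or $v'$ belongs.
For each such check $c$, let $l(c)$ be the least index for which the $l(c)$th column view of $c$ is neither $v$ nor $v'$.
Independently, draw $y_{j,i}$ uniformly for $i\in I$ and $j$ in the scopes, and draw $\bm{z}_{c,l}$ uniformly from $U_c$ for $l\ne l(c)$.
For $i\in I$, define $z_{c,l(c),i}$ by \eqref{eq:row}.
This experiment has bounded size and gives $v$ and $v'$ admissible, non-conflicting labels.
Let $p_{vv'}$ be their distribution.

Suppose that $\bm{x}$ satisfies the stated condition.
Then $\bm{t}_c\in U_c$ for the checks under consideration.
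In the definition of $\sigma^{\bm{x}}$, conditionally on all $y_{j,i}$, the triple $(\bm{z}_{c,1},\bm{z}_{c,2},\bm{z}_{c,3})$ is therefore uniform among the triples in $U_c^3$ with sum $\bm{t}_c$.
Hence the vectors $\bm{z}_{c,l}$ with $l\ne l(c)$ are uniform, independent of one another, and independent of the $y_{j,i}$.
Moreover, the $y_{j,i}$ with $i\in I$ are independent and uniform, because the vectors $(i,i^2)$ with $i\in I$ are linearly independent.
Thus the two experiments give the same distribution on $v$ and $v'$.

(b) Suppose that $b$ views are unlabeled, and call a check \emph{intact} if all of its views are labeled.
If the check of variable $j$ is intact, \eqref{eq:row} shows that $(y_{j,i})_i$ is a sum of three elements of $U_c$.
It is thus the evaluation of a polynomial $P_j$ of degree at most $2$.
Set $x_j\coloneqq P_j(0)$ if this value lies in $\{0,1\}$, and assign all other variables arbitrarily.

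Suppose that the check $c$ of a clause and the checks of its variables are intact.
By \eqref{eq:row}, the polynomial $q_c((P_j)_j)$ agrees at seven points with a polynomial of degree at most $6$ that vanishes at $0$.
Since its own degree is at most $6$, it also vanishes at $0$.
Hence $P_j(0)=b_j$ for some literal, and $\bm{x}$ satisfies the clause.
At most $b$ checks are not intact, and each of them affects at most $D$ clauses.
Therefore $bD\ge M/D$, and the claim follows from $2^k<80M$.
\end{proof}

\subsection{Placing the views on a hypercube}\label{subsec:cube}
We identify the set of views with $\bbF_2^k$.
The graph joining views that share a symbol has maximum degree at most $10D$.
Greedy edge coloring splits it into $20D$ matchings, some possibly empty.
We regard each matching as the permutation that swaps matched views and fixes the others.
Let $L\coloneqq40Dk+1$.
Applying Theorem~\ref{thm:benes} repeatedly, we obtain permutations $\pi_1,\dots,\pi_L$ such that $\pi_1$ is the identity, every matching occurs in the sequence, and $\pi_\ell(v)$ and $\pi_{\ell+1}(v)$ always have Hamming distance at most $1$.

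Let $V\coloneqq\bbF_2^k\times[L]$.
The \emph{node} $\nu=(v,\ell)\in V$ is a copy of the view $v$, with the same labels, and its \emph{location} is $u_\nu\coloneqq\pi_\ell(v)$.
Each location holds exactly $L$ nodes.
Let $E$ be the set of unordered pairs of distinct nodes whose locations have Hamming distance at most $1$.
Every node lies in fewer than $(k+1)L$ edges.
For copies $\nu$ and $\nu'$ of $v$ and $v'$, we write $p_{\nu\nu'}\coloneqq p_{vv'}$.

The graph $(V,E)$ has a spanning subgraph isomorphic to the Cartesian product of the $k$-cube and the complete graph on $L$ vertices.
The second smallest Laplacian eigenvalue of this product is $\min\{2,L\}=2$.
Hence every $(\beta_\nu)\in\bbR^V$ with mean $\bar\beta$ satisfies
\begin{equation}
\sum_{\{\nu,\nu'\}\in E}(\beta_\nu-\beta_{\nu'})^2\ge2\sum_{\nu\in V}(\beta_\nu-\bar\beta)^2. \label{eq:poincare}
\end{equation}

\begin{lemma}\label{lem:nodes}
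Suppose that $\varphi$ is robustly unsatisfiable.
If a subset of the nodes is labeled and no edge joins conflicting labels, then at least $2^k/(80D^2)$ nodes are unlabeled.
\end{lemma}

\begin{proof}
Consecutive copies of a view are adjacent.
Hence, if all copies of a view are labeled, they have the same label, and we give this label to the view.
If distinct views $v$ and $v'$ share a symbol, then $\pi_\ell(v)=v'$ for some $\ell$.
The nodes $(v,\ell)$ and $(v',1)$ then have the same location and are adjacent.
The resulting partial labeling of the views is therefore conflict-free.
Each unlabeled view has an unlabeled copy, so Lemma~\ref{lem:views}(b) gives the claim.
\end{proof}

Next, we attach a random \emph{tag} to each location.
Adjacent locations will have strongly dependent tags, while the total dependence on any one location remains small.
Fix $h\in\{0,\dots,k\}$, and set $w\coloneqq\lceil2\log k\rceil$ and $\calT\coloneqq\bbF_2^{h+w}$.
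Note that $k^2\le2^w\le2k^2$.
For $u\in\bbF_2^k$, define
\begin{equation*}
R(u)\coloneqq\bigcup_{i\le h,\ u_i=1}\{i,\dots,i+w\},\qquad
W(u)\coloneqq\{s\in\calT\mid s_j=0\text{ for all }j\notin R(u)\}.
\end{equation*}
Let $\bm{B}$ be a random $(h+w)\times k$ matrix over $\bbF_2$ whose entries $B_{ji}$ are independent uniform bits when $i\le h$ and $i\le j\le i+w$, and are zero otherwise.
Let $s_0\in\calT$ be uniform and independent of $\bm{B}$.
The tag of $u$ is $\tau(u)\coloneqq s_0+\bm{B}u$.

\begin{lemma}\label{lem:tags}
For all $u,u'\in\bbF_2^k$, the pair $(\tau(u),\tau(u'))$ is uniform on the set of $(s,s')\in\calT^2$ with $s+s'\in W(u+u')$.
Moreover,
\begin{equation}
\sum_{u\in\bbF_2^k}\frac{1}{\abs{W(u)}}\le3\cdot2^{k-h}. \label{eq:collision}
\end{equation}
\end{lemma}

\begin{proof}
The tag $\tau(u)$ is uniform and independent of $\bm{B}$.
The coordinates of $\tau(u)+\tau(u')=\bm{B}(u+u')$ are independent, uniform on $R(u+u')$, and zero elsewhere.
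This proves the first claim.

Since $W(u)$ depends only on the first $h$ coordinates of $u$, it remains to show that $\sum_{u\in\bbF_2^h}2^{-\abs{R(u)}}\le3$.
Suppose that $R=R(u)$ has $j$ maximal intervals of consecutive integers.
Each is of the form $\{a,\dots,b+w\}$ with $1\le a\le b\le h$, and $u$ vanishes outside the corresponding sets $\{a,\dots,b\}$.
Hence at most $2^{\abs{R}-jw}$ vectors $u$ give the same set $R$, and at most $\binom{h^2}{j}$ such sets have $j$ intervals.
The sum is therefore at most
\begin{equation*}
\sum_{j\ge0}\binom{h^2}{j}2^{-jw}=(1+2^{-w})^{h^2}\le3. \qedhere
\end{equation*}
\end{proof}

\subsection{The two matrices}\label{subsec:matrices}
The matrices are indexed by the triples $(\nu,s,a)$, where $\nu\in V$, $s\in\calT$, and $a$ is a label of $\nu$.
Their order $n_0$ satisfies $n_0\le8^7\abs{V}\abs{\calT}$.
With $W_{\nu\nu'}\coloneqq W(u_\nu+u_{\nu'})$, define
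\begin{equation}
C_{(\nu,s,a),(\nu',s',a')}\coloneqq
\begin{cases}
\dfrac{p_{\nu\nu'}(a,a')}{\abs{\calT}\abs{W_{\nu\nu'}}}&\text{if $s+s'\in W_{\nu\nu'}$},\\[2mm]
0&\text{otherwise}.
\end{cases}\label{eq:C}
\end{equation}
For $\bm{x}\in\{0,1\}^N$, let $\bm{f}^{\bm{x}}\in\{0,1\}^{n_0}$ be the indicator vector of the $\abs{V}$ triples $(\nu,\tau(u_\nu),\sigma_v^{\bm{x}})$ with $\nu=(v,\ell)\in V$, where $\tau$ and $\sigma^{\bm{x}}$ are independent.
By Lemmas~\ref{lem:views}(a) and \ref{lem:tags},
\begin{equation}
\bm{C}=\bbE\bigl[\bm{f}^{\bm{x}}(\bm{f}^{\bm{x}})^\top\bigr]\in\CP^{n_0}\qquad\text{if $\bm{x}$ satisfies $\varphi$}. \label{eq:complete}
\end{equation}

We define $\bm{X}$ through its quadratic form.
For $\bm{f}\in\bbR^{n_0}$, let
\begin{equation*}
\alpha_\nu\coloneqq\sum_{s,a}f(\nu,s,a),\qquad \beta_\nu\coloneqq\Bigl(\sum_{s,a}f(\nu,s,a)^2\Bigr)^{1/2}.
\end{equation*}
For an edge $e=\{\nu,\nu'\}$, let $\bm{g}_{e,\nu}$ be the vector indexed by the cosets $T$ of $W_{\nu\nu'}$ in $\calT$, with entries $g_{e,\nu}(T)\coloneqq\sum_{s\in T}\sum_af(\nu,s,a)$.
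Define the quadratic forms
\begin{align}
Q_e(\bm{f})&\coloneqq\norm{\bm{g}_{e,\nu}-\bm{g}_{e,\nu'}}_2^2+\bigl(\norm{\bm{g}_{e,\nu}}_2^2-\beta_\nu^2\bigr)+\bigl(\norm{\bm{g}_{e,\nu'}}_2^2-\beta_{\nu'}^2\bigr)\nonumber\\
&\qquad+\sum_{s+s'\in W_{\nu\nu'}}\ \sum_{a,a'\text{ conflict}}f(\nu,s,a)f(\nu',s',a'),\label{eq:Qe}\\
Q(\bm{f})&\coloneqq\frac{1}{\abs{V}}\Bigl(\sum_{\nu\in V}\alpha_\nu\Bigr)^2-\norm{\bm{f}}_2^2+4\sum_{e\in E}Q_e(\bm{f}).\label{eq:Q}
\end{align}
Let $\eta\coloneqq1/(10^6LD^2)$, and let $\bm{X}\in\calS^{n_0}$ be the matrix of the form $Q(\bm{f})-\eta\norm{\bm{f}}_2^2$.

\begin{lemma}\label{lem:sound}
If $\varphi$ is robustly unsatisfiable, then $\bm{X}$ is copositive.
\end{lemma}

\begin{proof}
Let $\bm{f}$ be nonnegative and nonzero, and scale it so that the $\beta_\nu$ have mean $1$.
Nonnegativity gives $\alpha_\nu\ge\beta_\nu$ and $\norm{\bm{g}_{e,\nu}}_2\ge\beta_\nu$.
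In particular, all four terms of \eqref{eq:Qe} are nonnegative, and $(\norm{\bm{g}_{e,\nu}}_2-\beta_\nu)^2\le\norm{\bm{g}_{e,\nu}}_2^2-\beta_\nu^2$.
Passing from $\beta_\nu$ to $\beta_{\nu'}$ through $\norm{\bm{g}_{e,\nu}}_2$ and $\norm{\bm{g}_{e,\nu'}}_2$, we obtain
\begin{equation}
(\beta_\nu-\beta_{\nu'})^2\le3Q_e(\bm{f})\qquad\text{for every $e=\{\nu,\nu'\}\in E$}. \label{eq:edge}
\end{equation}
Let $A\coloneqq\sum_\nu(\alpha_\nu-\beta_\nu)$ and $S\coloneqq\sum_\nu(\beta_\nu-1)^2$.
Then $\sum_\nu\alpha_\nu=\abs{V}+A$ and $\norm{\bm{f}}_2^2=\abs{V}+S$.
We have
\begin{equation}
Q(\bm{f})\overset{\text{(a)}}{\ge}2A-S+4\sum_{e}Q_e(\bm{f})\overset{\text{(b)}}{\ge}2A+S+\sum_eQ_e(\bm{f}), \label{eq:Qlower}
\end{equation}
where (a) uses $(\abs{V}+A)^2/\abs{V}\ge\abs{V}+2A$, and (b) uses $3\sum_eQ_e(\bm{f})\ge2S$, which follows from \eqref{eq:poincare} and \eqref{eq:edge}.

Call a node \emph{good} if $\alpha_\nu-\beta_\nu\le0.01$ and $\abs{\beta_\nu-1}\le0.01$.
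At most $10^4(2A+S)$ nodes are not good.
At a good node, let $f(\nu,s_\nu,a_\nu)$ be the largest entry.
It is at least $\beta_\nu^2/\alpha_\nu\ge0.99^2/1.02>0.96$, so the other entries at $\nu$ sum to at most $0.06$.
We give $\nu$ the label $a_\nu$.

Suppose that an edge $e=\{\nu,\nu'\}$ joins good nodes with conflicting labels.
If $s_\nu+s_{\nu'}\in W_{\nu\nu'}$, the last term of \eqref{eq:Qe} is at least $0.96^2$.
Otherwise, the coset $T$ containing $s_\nu$ satisfies $g_{e,\nu}(T)\ge0.96$ and $g_{e,\nu'}(T)\le0.06$, so the first term is at least $0.9^2$.
In both cases $Q_e(\bm{f})\ge1/2$.
We erase the label at one endpoint of each such edge.
By \eqref{eq:Qlower}, the number of unlabeled nodes is now at most
\begin{equation*}
10^4(2A+S)+2\sum_eQ_e(\bm{f})\le10^4Q(\bm{f}).
\end{equation*}
Lemma~\ref{lem:nodes} and $\abs{V}=2^kL$ yield $\abs{V}\le8\cdot10^5LD^2Q(\bm{f})$.
Since $S\le Q(\bm{f})$, we conclude that $\norm{\bm{f}}_2^2=\abs{V}+S\le Q(\bm{f})/\eta$.
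\end{proof}

\begin{proposition}\label{prop:reduction}
There is an absolute constant $\kappa_0$ with the following property.
Suppose that Assumption~\ref{asm:formula} holds, and let $\Lambda\coloneqq(kD)^{\kappa_0}$.
For every integer $n\ge\Lambda M$, one can compute in time polynomial in $n$ nonzero rational matrices $\bm{C},\bm{X}\in\calS^n$ such that $\bm{C}$ is entrywise nonnegative and
\begin{equation}
\langle\bm{C},\bm{X}\rangle\le-\frac{1}{\Lambda}\min\Bigl\{1,\frac{\sqrt{n}}{M}\Bigr\}\fro{\bm{C}}\fro{\bm{X}}. \label{eq:angle}
\end{equation}
If $\varphi$ is satisfiable, then $\bm{C}\in\CP^n$.
If $\varphi$ is robustly unsatisfiable, then $\bm{X}\in\COP^n$.
\end{proposition}

\begin{proof}
We first estimate the matrices of order $n_0$ for an arbitrary $h$.
All implied constants are absolute.

The inner product of $\bm{C}$ with the matrix of a quadratic form is obtained by replacing each monomial with the corresponding entry of $\bm{C}$.
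Each $(\nu,\nu')$ block of $\bm{C}$ has entry sum $1$ and is supported on non-conflicting labels and on tags with $s+s'\in W_{\nu\nu'}$.
In particular, each $(\nu,\nu)$ block is diagonal.
Hence each of the forms $\beta_\nu^2$, $\norm{\bm{g}_{e,\nu}}_2^2$, $\bm{g}_{e,\nu}^\top\bm{g}_{e,\nu'}$, and $\alpha_\nu\alpha_{\nu'}$ is replaced with $1$, and the last term of \eqref{eq:Qe} is replaced with $0$.
Thus every $Q_e$ and also $Q$ are replaced with $0$, so that
\begin{equation}
\langle\bm{C},\bm{X}\rangle=-\eta\abs{V}. \label{eq:inner}
\end{equation}

By \eqref{eq:C}, the squared norm of the $(\nu,\nu')$ block of $\bm{C}$ is at most $1/(\abs{\calT}\abs{W_{\nu\nu'}})$.
Since each location holds $L$ nodes, \eqref{eq:collision} gives
\begin{equation}
\fro{\bm{C}}^2\le3L\cdot2^{k-h}\abs{V}/\abs{\calT}. \label{eq:normC}
\end{equation}

For an edge $e=\{\nu,\nu'\}$, we have $\abs{W_{\nu\nu'}}\le2^{w+1}\le4k^2$.
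The matrix of $Q_e$ has entries of absolute value at most $2$ and has $O(k^2)$ nonzero entries in each row.
Its nonzero rows belong to $\nu$ or $\nu'$.
Because each node lies in fewer than $(k+1)L$ edges, every row of $\bm{X}-\bm{J}/\abs{V}$ has norm at most $(kD)^{O(1)}$.
In addition, $\abs{\calT}\le2k^2\abs{V}$ implies $\fro{\bm{J}}^2/\abs{V}^2=n_0^2/\abs{V}^2=O(k^2n_0)$.
Therefore
\begin{equation}
\fro{\bm{X}}^2\le(kD)^{O(1)}\abs{V}\abs{\calT}. \label{eq:normX}
\end{equation}
By \eqref{eq:inner}--\eqref{eq:normX}, there is a fixed integer power $\Lambda_0\ge2$ of $kD$ such that
\begin{equation*}
n_0\le\Lambda_02^{k+h}\qquad\text{and}\qquad\langle\bm{C},\bm{X}\rangle\le-\Lambda_0^{-1}2^{(h-k)/2}\fro{\bm{C}}\fro{\bm{X}}.
\end{equation*}

Choose $\kappa_0$ to be an integer such that $\Lambda\ge80\Lambda_0^2$.
Then $n\ge\Lambda_02^k$.
Let $h$ be the largest element of $\{0,\dots,k\}$ with $\Lambda_02^{k+h}\le n$.
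Either $h=k$, or
\begin{equation*}
2^{(h-k)/2}>\frac{\sqrt{n}}{\sqrt{2\Lambda_0}\,2^k}\ge\frac{\sqrt{n}}{80\Lambda_0M}.
\end{equation*}
In both cases \eqref{eq:angle} holds.
We pad the two matrices with zeros to order $n$.
The remaining claims follow from \eqref{eq:complete} and Lemma~\ref{lem:sound}.
\end{proof}

\begin{theorem}\label{thm:eth}
There is a constant $\kappa$ with the following property.
Fix a rational $\theta\in[0,1/2]$, and let $\epsilon(n)\coloneqq n^{-\theta}(\log n)^{-\kappa}$.
Then $\GapCP(\epsilon)$ is NP-hard and $\GapCOP(\epsilon)$ is coNP-hard under polynomial-time many-one reductions.
Under ETH, neither problem can be solved in time
\begin{equation*}
2^{\sqrt{n}/(\epsilon(\log n)^{2\kappa})}
\end{equation*}
multiplied by a polynomial in the input length.
\end{theorem}

\begin{proof}
Given a formula with $M_0$ clauses, let $\varphi$ be the output of Theorem~\ref{thm:pcp}, with unused variables deleted.
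Apply Proposition~\ref{prop:reduction} with $D=D_0$ and $n\coloneqq\lceil(\Lambda M)^{2/(1+2\theta)}\rceil$.
Then $n$ is polynomial in $M_0$, $n\ge\Lambda M$, and $\sqrt{n}/M\ge n^{-\theta}$.
For sufficiently large $\kappa$, we have $\Lambda\le(\log n)^\kappa$, so \eqref{eq:angle} gives $\langle\bm{C},\bm{X}\rangle\le-\epsilon\fro{\bm{C}}\fro{\bm{X}}$.

If the formula is satisfiable, then $\bm{C}\in\CP^n$, and \eqref{eq:separate} gives $\dist(\bm{X},\COP^n)\ge\epsilon\fro{\bm{X}}$.
Otherwise $\bm{X}\in\COP^n$, and \eqref{eq:separate} gives $\dist(\bm{C},\CP^n)\ge\epsilon\fro{\bm{C}}$.
This proves both hardness claims.
Finally, $n\ge M_0$ and $n^{1/2+\theta}\le2\Lambda M\le M_0(\log M_0)^{O(1)}$.
For sufficiently large $\kappa$, the exponent in the stated running time, which equals $n^{1/2+\theta}/(\log n)^\kappa$, is thus $o(M_0)$.
Such an algorithm would contradict ETH.
\end{proof}

\section{Gap amplification through Kronecker products}\label{sec:amplify}
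We now raise the gap to a constant.
For a nonzero symmetric matrix $\bm{C}$, let
\begin{equation*}
d(\bm{C})\coloneqq\dist(\bm{C},\CP)^2/\fro{\bm{C}}^2\in[0,1].
\end{equation*}

\begin{lemma}\label{lem:square}
Every nonzero $\bm{C}\in\calS^n$ satisfies $d(\bm{C}\otimes\bm{C})\ge2d(\bm{C})(1-d(\bm{C}))$.
\end{lemma}

\begin{proof}
Write $d\coloneqq d(\bm{C})$.
We may assume that $\fro{\bm{C}}=1$ and $0<d<1$.
The decomposition $\bm{C}=\bm{P}-\bm{X}$ in \eqref{eq:moreau} satisfies
\begin{equation*}
\fro{\bm{X}}^2=-\langle\bm{X},\bm{C}\rangle=d,\qquad\fro{\bm{P}}^2=\langle\bm{P},\bm{C}\rangle=1-d.
\end{equation*}
For $\bm{a}\in\bbR_+^n$ and $\bm{f}=(f_{ij})\in\bbR_+^{n^2}$, we have $\bm{f}^\top(\bm{X}\otimes\bm{a}\bm{a}^\top)\bm{f}=\bm{g}^\top\bm{X}\bm{g}\ge0$, where $g_i\coloneqq\sum_jf_{ij}a_j\ge0$.
Hence $\bm{X}\otimes\bm{P}$ is copositive, and by symmetry so is $\bm{P}\otimes\bm{X}$.
These two matrices are orthogonal because $\langle\bm{P},\bm{X}\rangle=0$.
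Their sum $\bm{Y}$ therefore satisfies
\begin{equation*}
\fro{\bm{Y}}^2=2d(1-d)=-\langle\bm{Y},\bm{C}\otimes\bm{C}\rangle.
\end{equation*}
By \eqref{eq:separate}, $\dist(\bm{C}\otimes\bm{C},\CP)^2\ge2d(1-d)$.
\end{proof}

The bound in Lemma~\ref{lem:square} deteriorates when $d(\bm{C})$ is close to $1$, and a reduction cannot compute $d(\bm{C})$ to decide when to stop.
Algorithm~\ref{alg:amplify} avoids this difficulty by keeping a scaled copy of the current matrix.

\begin{algorithm}[ht]
\caption{Gap amplification for complete positivity}\label{alg:amplify}
\begin{description}
\item[Input:] A nonzero integer matrix $\bm{C}_0\in\calS^n$ and a number $m$ of iterations.
\item[For $j=0,\dots,m-1$:] Let $\lambda_j$ be the power of two with $\fro{\bm{C}_j}\le\lambda_j<2\fro{\bm{C}_j}$, and set
\begin{equation*}
\bm{C}_{j+1}\coloneqq(\lambda_j\bm{C}_j)\oplus(\bm{C}_j\otimes\bm{C}_j).
\end{equation*}
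\item[Output:] $\bm{C}_m$.
\end{description}
\end{algorithm}

\begin{lemma}\label{lem:amplify}
The output of Algorithm~\ref{alg:amplify} is an integer matrix of order at most $(n+1)^{2^m}$ and norm at most $(3\fro{\bm{C}_0})^{2^m}$.
It is completely positive if $\bm{C}_0$ is, and doubly nonnegative if $\bm{C}_0$ is.
If $0<\epsilon<1/\sqrt{2}$, $d(\bm{C}_0)\ge\delta>0$, and
\begin{equation}
m\ge\frac{\log(1/\delta)}{\log\bigl(1+(1-2\epsilon^2)/5\bigr)}, \label{eq:m}
\end{equation}
then $d(\bm{C}_m)\ge\epsilon^2$.
\end{lemma}

\begin{proof}
The size bounds follow by induction from $n+n^2+1\le(n+1)^2$ and $\fro{\bm{C}_{j+1}}\le3\fro{\bm{C}_j}^2$.
Both positivity properties are preserved by direct sums and Kronecker products.

Write $d_j\coloneqq d(\bm{C}_j)$.
The second block of $\bm{C}_{j+1}$ carries the fraction $\mu\coloneqq\fro{\bm{C}_j}^2/(\lambda_j^2+\fro{\bm{C}_j}^2)\in(1/5,1/2]$ of its squared norm.
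Since the diagonal blocks of a completely positive matrix are completely positive, Lemma~\ref{lem:square} gives
\begin{equation*}
d_{j+1}\ge(1-\mu)d_j+2\mu d_j(1-d_j)=d_j+\mu d_j(1-2d_j).
\end{equation*}
If $d_j\ge1/2$, then $d_{j+1}\ge d_j-(2d_j-1)/2=1/2$.
If $d_j\le1/2$, then $d_{j+1}\ge d_j$.
Thus, once the sequence reaches $\epsilon^2$, it never falls below $\epsilon^2$.
As long as $d_j<\epsilon^2$, we have $d_{j+1}\ge(1+(1-2\epsilon^2)/5)d_j$.
Hence $d_m<\epsilon^2$ would imply $d_m\ge1$ by \eqref{eq:m}, which is a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1/\sqrt{2})$.
There is a deterministic quasi-polynomial-time algorithm that maps each 3-CNF formula to a nonzero doubly nonnegative integer matrix $\bm{C}$ with the following properties.
\begin{enumerate}[(a)]
\item If the formula is satisfiable, then $\bm{C}$ is completely positive.
\item If the formula is unsatisfiable, then $\dist(\bm{C},\CP)\ge\epsilon\fro{\bm{C}}$.
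\end{enumerate}
Consequently, $\GapCP(\epsilon)$ has no quasi-polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{QP}$.
\end{theorem}

\begin{proof}
Apply the reduction of Theorem~\ref{thm:eth} with $\theta=0$, and clear denominators.
We obtain a nonnegative integer matrix $\bm{C}_0\in\calS^n$ of polynomial size.
It is completely positive in case (a), and $d(\bm{C}_0)\ge(\log n)^{-2\kappa}$ in case (b).

We can test in polynomial time whether $\bm{C}_0$ is positive semidefinite.
If it is not, we are in case (b), and we replace it with a fixed $5\times5$ integer matrix that is doubly nonnegative but not completely positive~\cite{MM1962}.
Now $\bm{C}_0$ is doubly nonnegative, and in case (b) it satisfies $d(\bm{C}_0)\ge\delta\coloneqq\min\{\delta_0,(\log n)^{-2\kappa}\}$ for an absolute constant $\delta_0>0$.

Run Algorithm~\ref{alg:amplify} with an $m=O(\log\log n)$ that satisfies \eqref{eq:m}.
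Since $2^m=(\log n)^{O(1)}$, Lemma~\ref{lem:amplify} shows that this takes quasi-polynomial time and that $\bm{C}\coloneqq\bm{C}_m$ has the required properties.
The last claim holds because quasi-polynomial bounds are closed under composition.
\end{proof}

\section{Application to copositive programming problems}\label{sec:application}
Section~\ref{subsec:inapprox} translates Theorem~\ref{thm:main} into statements about optimization.
Section~\ref{subsec:grid} gives the algorithm that matches Theorem~\ref{thm:eth}, and Section~\ref{subsec:hierarchy} treats approximation hierarchies.

\subsection{The ball-constrained problem and nonnegative factorization}\label{subsec:inapprox}

\begin{proposition}\label{prop:consequences}
Fix a rational $\epsilon\in(0,1/\sqrt{2})$.
Unless $\mathrm{NP}\subseteq\mathrm{QP}$, none of the following tasks can be carried out in quasi-polynomial time.
\begin{enumerate}[(a)]
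\item Given $\bm{C}$, compute the optimal value of \eqref{prob:ball} within $\epsilon\fro{\bm{C}}/2$.
\item Given $\bm{C}$, find a matrix within distance $\epsilon/2$ of the feasible set of \eqref{prob:ball} whose objective value exceeds the optimal value by at most $\epsilon\fro{\bm{C}}/2$.
\item Given a completely positive $\bm{C}$, find a rational nonnegative matrix $\bm{H}$, with any number of columns, such that $\fro{\bm{C}-\bm{H}\bm{H}^\top}\le\epsilon\fro{\bm{C}}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\epsilon'\in(\epsilon,1/\sqrt{2})$.
We show that each task solves $\GapCP(\epsilon')$.
The value obtained in (a) or (b) is at least $-\epsilon\fro{\bm{C}}/2$ when $\bm{C}$ is completely positive.
It is at most $(\epsilon/2-\epsilon')\fro{\bm{C}}<-\epsilon\fro{\bm{C}}/2$ when $\dist(\bm{C},\CP)\ge\epsilon'\fro{\bm{C}}$.
For (c), run the algorithm up to its time bound, and accept exactly when it returns a nonnegative $\bm{H}$ that satisfies the inequality.
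No such $\bm{H}$ exists when $\dist(\bm{C},\CP)\ge\epsilon'\fro{\bm{C}}$.
\end{proof}

Part (b) shows that the dimension-free guarantee of \cite{NPT2025} cannot be turned into an efficient dimension-free guarantee on the distance to feasibility.

\subsection{A matching method through a regular grid}\label{subsec:grid}
For $r\ge2$, let $\Delta_r^{n-1}$ be the set of points $\bm{\delta}$ of the standard simplex for which $r\bm{\delta}$ is an integer vector.
It has at most $n^r$ elements.
Let $\calG_r\subseteq\CP^n$ be the cone generated by the matrices $\bm{\delta}\bm{\delta}^\top$ with $\bm{\delta}\in\Delta_r^{n-1}$.
The next proposition is the known sampling argument for this grid~\cite{Bd2002,Nesterov2003}, with the error measured in the Frobenius norm.

\begin{proposition}\label{prop:grid}
For every $\bm{C}\in\calS^n$ and every $\bm{X}\in\calG_r^*$, we have
\begin{align}
0\le\dist(\bm{C},\calG_r)-\dist(\bm{C},\CP^n)&\le\frac{\sqrt{n}}{r-1}\fro{\bm{C}},\label{eq:gridCP}\\
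\dist(\bm{X},\COP^n)&\le\frac{\sqrt{n}}{r-1}\fro{\bm{X}}.\label{eq:gridCOP}
\end{align}
Hence, for $\epsilon\in(0,1]$, both $\GapCP(\epsilon)$ and $\GapCOP(\epsilon)$ can be solved in time $n^{O(\sqrt{n}/\epsilon)}$ multiplied by a polynomial in the input length.
\end{proposition}

\begin{proof}
Let $\bm{a}$ lie in the standard simplex, and let $\bm{\delta}\in\Delta_r^{n-1}$ be the empirical distribution of $r$ independent samples from $\bm{a}$.
Then $\bbE[\bm{\delta}\bm{\delta}^\top]=(1-1/r)\bm{a}\bm{a}^\top+\Diag(\bm{a})/r$.
Since $\bm{a}=\bm{a}\bm{a}^\top\bm{1}$, linearity shows that every $\bm{P}\in\CP^n$ satisfies
\begin{equation*}
\bm{P}'\coloneqq\bm{P}+\frac{\Diag(\bm{P}\bm{1})}{r-1}\in\calG_r,\qquad\fro{\bm{P}'-\bm{P}}\le\frac{\sqrt{n}}{r-1}\fro{\bm{P}}.
\end{equation*}
Applying this to the matrix $\bm{P}$ in \eqref{eq:moreau}, for which $\fro{\bm{P}}\le\fro{\bm{C}}$, proves \eqref{eq:gridCP}.
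For \eqref{eq:gridCOP}, decompose $-\bm{X}=\bm{P}-\bm{Y}$ as in \eqref{eq:moreau}.
Then $\fro{\bm{X}-\bm{Y}}=\fro{\bm{P}}$, and $\langle\bm{X},\bm{P}'\rangle\ge0$ gives
\begin{equation*}
\fro{\bm{P}}^2=-\langle\bm{X},\bm{P}\rangle\le\langle\bm{X},\bm{P}'-\bm{P}\rangle\le\frac{\sqrt{n}}{r-1}\fro{\bm{X}}\fro{\bm{P}}.
\end{equation*}

Take $r\coloneqq\lceil2\sqrt{n}/\epsilon\rceil+1$.
To solve $\GapCOP(\epsilon)$, evaluate the quadratic form on the grid.
To solve $\GapCP(\epsilon)$, compute $\dist(\bm{C},\calG_r)^2$.
This is a convex quadratic programming problem with at most $n^r$ variables, which can be solved exactly in time polynomial in its size~\cite{KTK1980}.
\end{proof}

\begin{remark}
The subgradient algorithm of \cite{NPT2025} attains the same exponent.
Let $\fro{\bm{C}}=1$, and run it on \eqref{prob:ball} with only the constraints indexed by $\Delta_r^{n-1}$, with $r$ as above and with tolerance $\zeta\coloneqq\epsilon/(4n)$.
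After $\lceil\zeta^{-2}\rceil$ iterations, it returns $\bm{X}$ in the unit ball such that $\bm{X}+\zeta\bm{J}\in\calG_r^*$ and $\langle\bm{C},\bm{X}\rangle$ exceeds the optimal value of \eqref{prob:ball} by at most $\zeta$.
By \eqref{eq:gridCOP}, $\dist(\bm{X},\COP^n)\le n\zeta+(1+n\zeta)\epsilon/2<\epsilon$.
Thus a grid of order $\sqrt{n}/\epsilon$ is enough, whereas the grid rule of \cite{NPT2025} can require order $n/\epsilon$ at this tolerance.
\end{remark}

\subsection{Approximation hierarchies}\label{subsec:hierarchy}
Parrilo's cone $\calK_n^{(r)}\subseteq\COP^n$ consists of the matrices $\bm{Y}\in\calS^n$ for which
\begin{equation}
\Bigl(\sum_{i=1}^n\xi_i^2\Bigr)^r\sum_{i,j=1}^nY_{ij}\xi_i^2\xi_j^2 \label{eq:polya}
\end{equation}
is a sum of squares~\cite{Parrilo2000}.
It contains the polyhedral cone $\mathcal{C}_n^{(r)}$ of matrices for which \eqref{eq:polya} has nonnegative coefficients~\cite{dP2002}.
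For a cone $\calK\subseteq\COP^n$, we define its worst-case error by
\begin{equation*}
\operatorname{err}(\calK)\coloneqq\max\{\dist(\bm{X},\calK)\mid\bm{X}\in\COP^n,\ \fro{\bm{X}}\le1\}.
\end{equation*}
Setting variables to zero shows that membership in Parrilo's cones passes to principal submatrices.
Membership in their dual cones is therefore preserved by direct sums and by padding with zeros.

\begin{lemma}\label{lem:pseudo}
Let $\varphi$ be a formula from Theorem~\ref{thm:sos}, and let $\bm{C}$ be defined by \eqref{eq:C}.
If $r\ge1$ and $\gamma N\ge6(r+2)$, then every Kronecker power $\bm{C}^{\otimes t}$ lies in the dual of Parrilo's cone of level $r$.
\end{lemma}

\begin{proof}
Let $\omega$ denote the random choices $r_j,r_j',\bm{z}_{c,1},\bm{z}_{c,2},s_0,\bm{B}$ that define $\bm{f}^{\bm{x}}$.
Their distribution does not depend on $\bm{x}$.
For fixed $\omega$, each entry of $\bm{f}^{\bm{x}}$ depends on at most three coordinates of $\bm{x}$, so it has degree at most $3$ on $\{0,1\}^N$.

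We first show that
\begin{equation}
\pE\,\bbE_\omega\bigl[\bm{f}^{\bm{x}}(\bm{f}^{\bm{x}})^\top\bigr]=\bm{C}. \label{eq:pseudomoment}
\end{equation}
An entry of $\bbE_\omega[\bm{f}^{\bm{x}}(\bm{f}^{\bm{x}})^\top]-\bm{C}$ depends only on the variables, at most six, in the scopes of the checks of its two nodes.
By Lemmas~\ref{lem:views}(a) and \ref{lem:tags}, it vanishes whenever $\bm{x}$ satisfies the clauses among these checks.
It is thus a linear combination of indicator functions $\chi$ of assignments to these variables that violate one such clause $c$.
Both $\chi$ and $\chi_c-\chi$ have degree at most $6$ and equal their own squares.
Hence $0\le\pE[\chi]\le\pE[\chi_c]=0$, which proves \eqref{eq:pseudomoment}.

Now take $t$ blocks of variables $\bm{x}_1,\dots,\bm{x}_t$ and independent outcomes $\omega_1,\dots,\omega_t$.
The vector $\bm{\xi}\coloneqq\bm{f}^{\bm{x}_1}\otimes\dots\otimes\bm{f}^{\bm{x}_t}$ has entries in $\{0,1\}$ and exactly $\abs{V}^t$ ones.
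Let $\bm{Y}$ belong to Parrilo's cone of level $r$, and substitute $\bm{\xi}$ into \eqref{eq:polya}.
For fixed outcomes, this expresses $\abs{V}^{tr}\bm{\xi}^\top\bm{Y}\bm{\xi}$ as a sum of squares of functions of degree at most $3(r+2)\le\gamma N/2$ in each block.
The functional $\pE^{\otimes t}$ is nonnegative on such squares, because its moment matrix is a Kronecker power of a positive semidefinite matrix.
Averaging over the outcomes and using \eqref{eq:pseudomoment}, we obtain $\langle\bm{Y},\bm{C}^{\otimes t}\rangle\ge0$.
\end{proof}

\begin{theorem}\label{thm:parrilo}
\leavevmode
\begin{enumerate}[(a)]
\item There is a constant $\kappa_1$ such that for all sufficiently large $n$ and all integers $r$ with $1\le r\le n/(\log n)^{\kappa_1}$,
\begin{equation*}
\frac{1}{(\log n)^{\kappa_1}}\min\Bigl\{1,\frac{\sqrt{n}}{r}\Bigr\}\le\operatorname{err}(\calK_n^{(r)})\le\operatorname{err}(\mathcal{C}_n^{(r)})\le\min\Bigl\{1,\frac{\sqrt{n}}{r}\Bigr\}.
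\end{equation*}
\item For every $\epsilon\in(0,1/\sqrt{2})$, there is a constant $\kappa_2$ such that $\operatorname{err}(\calK_n^{(r)})\ge\epsilon$ for all sufficiently large $r$ and all $n\ge2^{(\log r)^{\kappa_2}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with the upper bound in (a).
For a nonnegative integer vector $\bm{z}$ with $\bm{1}^\top\bm{z}=r+2$, the coefficient of $\prod_i\xi_i^{2z_i}$ in \eqref{eq:polya} is a positive multiple of $\bm{z}^\top\bm{Y}\bm{z}-\bm{z}^\top\diag(\bm{Y})$~\cite{Bd2002}.
Let $\bm{X}$ be copositive with $\fro{\bm{X}}\le1$, and set
\begin{equation*}
\bm{Y}\coloneqq\bm{X}+\frac{\diag(\bm{X})\bm{1}^\top+\bm{1}\diag(\bm{X})^\top}{2(r+1)}.
\end{equation*}
Then $\bm{z}^\top\bm{Y}\bm{z}-\bm{z}^\top\diag(\bm{Y})=\bm{z}^\top\bm{X}\bm{z}\ge0$, so $\bm{Y}\in\mathcal{C}_n^{(r)}$.
Moreover, $\fro{\bm{Y}-\bm{X}}\le\sqrt{n}/(r+1)$.
The bound $1$ holds because the cone contains the zero matrix.

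For the lower bounds, let $N$ be a sufficiently large constant multiple of $r$, so that Theorem~\ref{thm:sos} applies and $\gamma N\ge6(r+2)$.
The resulting formula has $M=O(r)$ clauses.
It satisfies Assumption~\ref{asm:formula} and is robustly unsatisfiable with $D\coloneqq10+\lceil\log N\rceil$.

In the setting of (a), we have $\Lambda\le(\log n)^{O(1)}$, so $n\ge\Lambda M$ if $\kappa_1$ is large enough.
Proposition~\ref{prop:reduction} gives a copositive $\bm{X}$ and a matrix $\bm{C}$, which lies in $(\calK_n^{(r)})^*$ by Lemma~\ref{lem:pseudo}.
By \eqref{eq:separate} and \eqref{eq:angle}, $\dist(\bm{X},\calK_n^{(r)})\ge\Lambda^{-1}\min\{1,\sqrt{n}/M\}\fro{\bm{X}}$.
This proves (a).

For (b), apply Proposition~\ref{prop:reduction} with order $(\Lambda M)^2$, where now $\Lambda\le(\log r)^{O(1)}$.
Then $d(\bm{C})\ge\Lambda^{-2}$.
After clearing denominators, Lemma~\ref{lem:amplify} gives a matrix $\bm{C}_m$ of order at most $2^{(\log r)^{O(1)}}$ with $d(\bm{C}_m)\ge\epsilon^2$.
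We pad it with zeros to order $n$.
Up to a permutation of the indices, it is a direct sum of a zero matrix and positive multiples of Kronecker powers of the matrix in \eqref{eq:C}.
Hence $\bm{C}_m\in(\calK_n^{(r)})^*$ by Lemma~\ref{lem:pseudo}.
The copositive part $\bm{X}$ in the decomposition \eqref{eq:moreau} of $\bm{C}_m$ satisfies $\langle\bm{X},\bm{C}_m\rangle\le-\epsilon\fro{\bm{X}}\fro{\bm{C}_m}$.
By \eqref{eq:separate}, $\dist(\bm{X},\calK_n^{(r)})\ge\epsilon\fro{\bm{X}}>0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We showed that complete positivity cannot be tested in quasi-polynomial time at any fixed relative accuracy below $1/\sqrt{2}$, unless $\mathrm{NP}\subseteq\mathrm{QP}$.
Some dependence on the dimension in the test of Nishijima, Poirion, and Takeda is therefore unavoidable.
For the accuracies covered by Theorem~\ref{thm:eth}, a grid of order $\sqrt{n}/\epsilon$ is optimal up to polylogarithmic factors.
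This holds among all algorithms under ETH, and unconditionally in comparison with Parrilo's hierarchy.

Three questions remain open.
First, our reduction for constant accuracy takes quasi-polynomial time, so it proves neither NP-hardness under polynomial-time reductions nor the optimality of the exponent $\sqrt{n}$ in that regime.
Second, $1/\sqrt{2}$ arises from the fixed point of the inequality in Lemma~\ref{lem:square}, and we do not know whether hardness persists for every $\epsilon<1$.
Third, the amplification applies only to complete positivity, so the complexity of $\GapCOP(\epsilon)$ for constant $\epsilon$ is not settled here.

\end{document}
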